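# The Price of One-shot Active Learning for Multiple Neuron Models

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot active learning trains $k$ models from a single batch of label queries. Huang, Li, Sun and Tang showed that the size of this batch can be made nearly linear in $T$, the sum of the maximum Lewis weights of the models. We determine how much an iterative learner can save on a given instance, and how many rounds it needs to do so.

For ReLU models with additive error $\epsilon$ and any number of rounds $r$ below a constant multiple of $1/\epsilon$, we construct instances on which $r$ rounds require $\Omega(T)$ labels, while $r+1$ rounds require only $O(r\log T)$. Conversely, on every instance, $O(1/\epsilon)$ rounds match any iterative learner with an overhead logarithmic in $k$. For fewer rounds we give upper and lower bounds on the label cost that agree up to factors polynomial in the dimension, $1/\epsilon$ and logarithms. Among monotone activations, one round is competitive precisely when the activation is bi-Lipschitz.

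## 1 Introduction

Active learning (AL) is often used to label one dataset for several models at once [16]. An iterative method retrains all of them after each batch of queries, so each round is expensive. Huang, Li, Sun and Tang [10] therefore proposed a method with a single round, and found it competitive with iterative methods in their experiments.

In their formulation, model $j\in[k]$ has a known feature matrix $A^j\in\mathbb R^{n\times d}$ and predicts $f(A^j\theta)$. The activation $f$ acts coordinatewise and satisfies $f(0)=0$; by rescaling, we take it to be $1$-Lipschitz. All models share an arbitrary label vector $y\in\mathbb R^n$, which is accessed by queries. Fix $p\ge1$ and write $\|\cdot\|$ for the $\ell_p$ norm. For $0<\epsilon\le1$, put

$$\phi_j(y)=\min_\theta\big(\|f(A^j\theta)-y\|^p+\epsilon\|A^j\theta\|^p\big)^{1/p}.$$

For $C\ge1$, a *$(C,\epsilon)$-learner* is a randomized algorithm that outputs $\tilde\theta^1,\dots,\tilde\theta^k$ such that, for every $y$ and every $j$,

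$$\|f(A^j\tilde\theta^j)-y\|^p\le C\,\phi_j(y)^p \tag{1}$$

with probability at least $0.9$. It has *$r$ rounds* if its queries form $r$ batches, each chosen after the earlier ones are answered. Its label cost is the largest number of queries in any run.

Let $w_i(A^j)$ denote the $\ell_p$ Lewis weights, and let $T=\sum_i\max_jw_i(A^j)$. The one-round method of [10] uses $\tilde O(\epsilon^{-4}Td^{\max\{p/2-1,0\}})$ labels. Its guarantee is (1) with the right-hand side evaluated at an unregularized minimizer.

Linear dependence on $T$ is unavoidable when the models occupy disjoint rows, but such instances are expensive for iterative learners too. We ask what happens on instances that an iterative learner solves cheaply.

**Theoretical Results.** The answer depends sharply on the number of rounds and on the activation.

**Theorem 1.1** (Informal version of Theorems 3.4, 3.6 and 3.7). *Regard $p$ and the approximation factors as constants.*

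1. *For ReLU and $r\ll1/\epsilon$, there are instances with $d=2$ and arbitrarily large $T$ on which $r$ rounds need $T/4$ labels, while $r+1$ rounds need only $O(r\log T)$.*
2. *For every Lipschitz activation and every instance, a learner with $Q$ labels can be replaced by one with $O(1/\epsilon)$ rounds and $\tilde O(Q(d+\log k)/\epsilon^2)$ labels.*
3. *If $f$ is bi-Lipschitz, like leaky ReLU, then one round and $\tilde O(Q(d+\log k))$ labels suffice. For every other nonzero monotone $f$, such as $\tanh$, the separation in part 1 holds for each $r$ once $\epsilon$ is small enough.*

Thus $\Theta(1/\epsilon)$ rounds are necessary and sufficient to compete with iterative AL. With fewer rounds, the dependence on $T$ in [10] cannot be improved even on instances of logarithmic label complexity. Corollary 3.5 extends the lower bound to include the factor $d^{\max\{p/2-1,0\}}$.

We also find the tradeoff below this threshold. Up to factors polynomial in $d$, $1/\epsilon$ and $\log(kQ)$, the worst-case cost of replacing a $Q$-label learner by an $r$-round learner is

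$$
m_r(k,Q)=\begin{cases}
k^{1/r}Q^{1-1/r}, & k\ge Q^{r+1},\\
\max\{Q,\;k^{2/(r+1)}\}, & k\le Q^{r+1},\ r\text{ odd},\\
\max\{Q,\;(kQ)^{2/(r+2)}\}, & k\le Q^{r+1},\ r\text{ even}.
\end{cases}\tag{2}
$$

Our upper bounds concern labels and rounds. They lose a constant in the approximation factor, and we do not claim that they run in polynomial time.

## 2 Related Work

Tang and Huang [16] introduced AL for multiple target models. For a single neuron, Gajjar, Hegde and Musco [4] obtained a constant-factor guarantee with additive error, and its label cost was reduced in [5]. Li and Tai [13] achieved a $(1+\epsilon)$-approximation with $\tilde O(d^{\max\{p/2,1\}}/\epsilon^{\max\{p,2\}})$ labels. Their lower bounds and that of In, Li, Tai and Wu [11] show that this is nearly optimal. For one model, therefore, one round is nearly optimal in the worst case over matrices. These results do not compare learners on a fixed family of models.

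Limited adaptivity has been studied in other query problems. Canonne and Gur [1] prove a round hierarchy for property testing. Ghuge, Gupta and Nagarajan [6] show that $r$ rounds lose a factor of about $s^{1/r}$ for submodular cover with $s$ scenarios, which includes optimal decision trees. This is the closest analogue of the first line of (2). Their observations agree exactly with one of finitely many scenarios. Here the labels are arbitrary, and discretizing the models would give $k2^{\Omega(d)}$ scenarios.

Several of our tools have precedents. The lower bound uses pointer chasing [15]. Its high-dimensional version isolates one of many nearly orthogonal rows with a biased ReLU, as in [11]. Running a learner on guessed labels to decide what to query underlies teaching-dimension arguments [8, 7] and competitive AL [17]. We also use Lepski's selection rule [12] and the small-ball method [14].

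## 3 Our Approach

### 3.1 Preliminaries

**Notation.** Put $\eta=\epsilon^{1/p}$ and $D=d^{\max\{p/2,1\}}$. Each $A^j$ has full column rank, and $V_j$ is its column space. Absolute values, powers and minima of vectors are coordinatewise. For $B\subseteq[n]$, the vector $z_B$ equals $z$ on $B$ and zero elsewhere, and $z(B)=\sum_{i\in B}z_i$. Let

$$\alpha(f)=\inf_{s\ne t}\frac{|f(s)-f(t)|}{|s-t|},$$

so that $f$ is bi-Lipschitz when $\alpha(f)>0$. Minkowski's inequality and $|f(t)|\le|t|$ give

$$|\phi_j(y)-\phi_j(z)|\le\|y-z\|,\qquad \|y\|\le2\phi_j(y)/\eta. \tag{3}$$

For $m\ge Q\ge1$, define the nondecreasing sequence $K_t=K_t(m,Q)$ by

$$K_0=1,\qquad K_1=m,\qquad K_t=m\max\{K_{t-1}/Q,\;K_{t-2}\}. \tag{4}$$

By induction, for $t\ge1$ we have $K_t=m^t/Q^{t-1}$ when $m\ge Q^2$. When $m\le Q^2$, we have $K_{2t-1}=m^t$ and $K_{2t}=m^{t+1}/Q$. Hence (2) is the least $m\ge Q$ with $K_r(m,Q)\ge k$.

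**Lewis Weights and Sampling.** The Lewis weights of a matrix $A$ with rows $a_i$ are the unique solution of $w_i=(a_i^\top(A^\top W^{1-2/p}A)^{-1}a_i)^{p/2}$, where $W=\operatorname{diag}(w)$ and zero rows have weight zero [2]. They depend only on the column space and sum to $d$. Put $s^j_i=(D/d)\,w_i(A^j)$. By [13, Lemma 5],

$$\sum_is^j_i=D,\qquad |x_i|^p\le s^j_i\|x\|^p\quad\text{for all }x\in V_j. \tag{5}$$

For $q\in\mathbb R^n_{\ge0}$, a *$q$-sample* at rate $\beta$ contains each row $i$ independently with probability $\min\{1,\beta q_i\}$. Given such a sample $S$, write

$$\Sigma(x)=\sum_ix_i,\qquad \hat\Sigma(x)=\sum_{i\in S}\frac{x_i}{\min\{1,\beta q_i\}}.$$

**Lemma 3.1.** *For fixed $0\le x\le q$ and $\tau>0$, with probability at least $1-2e^{-\beta\tau}$,*

$$\tfrac12\Sigma(x)-\tau\le\hat\Sigma(x)\le2\Sigma(x)+\tau .$$

*Proof.* Rows sampled with probability one contribute exactly, so we may omit them. Then $X=\beta\hat\Sigma(x)$ is a sum of independent variables in $[0,1]$. Thus $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply Markov's inequality to each. ∎

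**Surrogate Labels.** For the upper bounds, fix a $(C,\epsilon)$-learner $\mathcal A$ with at most $Q$ labels, where $Q\ge1$. Let $\pi^u_i$ be the probability that $\mathcal A$ queries row $i$ when the label vector is $u$. Then $\Sigma(\pi^u)\le Q$.

**Definition 3.2.** A vector $u$ is a *$\sigma$-surrogate* for $y$ if some set $B$ satisfies $\pi^u(B)\le1/5$ and $\|(y-u)_{B^c}\|\le\sigma$.

**Lemma 3.3.** *From a $\sigma$-surrogate $u$, without making queries or knowing $\sigma$, one can compute $\tilde\theta^1,\dots,\tilde\theta^k$ such that*

$$\|f(A^j\tilde\theta^j)-y\|\le6C^{1/p}(\phi_j(y)+\sigma)\quad\text{for all }j,$$

*with any prescribed positive failure probability.*

*Proof.* Let $z=y_B+u_{B^c}$, so $\|z-y\|\le\sigma$. With the same coins, the runs of $\mathcal A$ on $u$ and $z$ coincide unless the run on $u$ queries $B$. By (1) and (3), its prediction on $u$ for model $j$ is therefore within $\Gamma=2C^{1/p}(\phi_j(y)+\sigma)$ of $y$ with probability at least $0.7$.

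Simulate many independent runs on $u$. With probability tending to one, more than half of the predictions are within $\Gamma$ of $y$. Among balls centered at a prediction, take the smallest that contains more than half of them, and output its center. This ball has radius at most $2\Gamma$ and contains a prediction within $\Gamma$ of $y$. ∎

### 3.2 The Construction

Our example rests on three rows, $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. For monotone $f$,

$$\Big|f\Big(\frac{\theta_1+\theta_2}2\Big)\Big|\le\max\{|f(\theta_1)|,|f(\theta_2)|\}. \tag{6}$$

So the third prediction can be large only if one of the first two is. For ReLU, however, the first two do not determine the third. We hide the third row and use copies of the first two to spell out a trail that leads to it.

Let $r\ge1$, $m=2^\mu\ge2$ and $h=2^\nu\le m$, where $\mu,\nu$ are nonnegative integers. Put $\lambda_t=\log_2K_t(m,h)$. The models are indexed by $j\in\{0,1\}^{\lambda_r}$.

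An *address* is a string of $\mu$ bits. Its *group* is given by its first $\mu-\nu$ bits, so a group has $h$ addresses. Set $a_0(j)=0^\mu$. For $1\le t\le r$, let $a_t(j)$ consist of bits $\lambda_t-\mu+1,\dots,\lambda_t$ of $j$.

Let $\ell=\lceil8\ln(m+1)\rceil$. Assign to each group a codeword in $\{0,1\}^\ell$, so that all weights and pairwise distances are at least $\ell/4$. Greedy selection starting from zero achieves this, because a Hamming ball of radius $\ell/4$ has at most $2^\ell e^{-\ell/8}$ points.

A *cell* is a pair of rows. The dataset consists of an anchor and layers $0,\dots,r$. Each layer has one block for each address. In $A^j$, only block $a_t(j)$ of layer $t$ is nonzero, and we call it *active*.

- The anchor has $r\ell$ cells, each equal to $I_2$ in every model.
- For $t<r$, a block of layer $t$ has $\ell$ cells. Cell $i$ of the active block is $c_iI_2$, where $c$ is the codeword of the group of $a_{t+1}(j)$.
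- A block of layer $r$ has $\ell$ rows. In the active block they all equal $(\frac12,\frac12)$.

For $t<r$, layers $0,\dots,t$ depend only on the first $\max\{\lambda_t,\lambda_{t+1}-\nu\}=\lambda_{t+2}-\mu$ bits of $j$. Hence, for uniform $j$,

$$a_s(j)\text{ is uniform and independent of layers }0,\dots,s-2\text{ of }A^j\qquad(1\le s\le r). \tag{7}$$

### 3.3 The Algorithm

To simulate $\mathcal A$ in few rounds, we search for a surrogate among clipped versions of $y$. The search uses a scale $\rho>0$, called *valid* if $\rho\ge\min_j\phi_j(y)$. Section 3.6 removes the need to know a valid scale. Let $[z]_q$ be obtained by clipping each $z_i$ to $[-\rho q_i^{1/p},\rho q_i^{1/p}]$.

**Fit** uses a $q$-sample. For each $j$, take a $\rho$-net of the ball of radius $\rho/\eta$ in $V_j$, and apply $f$ to it. The nets can be chosen so that the union $\mathcal N$ of their images has at most $k(3/\eta)^d$ points. Find $\hat v\in\mathcal N$ minimizing $\hat\Sigma(\min\{|v-y|^p/\rho^p,q\})$, and return $[\hat v]_q$.

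**Test**$(u)$ uses a $\pi^u$-sample. Let

$$x=\min\Big\{\frac{|y-u|^p}{100(21\rho)^p},\ \pi^u\Big\}.$$

Accept if $\hat\Sigma(x)\le0.09$. Otherwise reject and return the probability measure $\omega(B)=\hat\Sigma(x_B)/\hat\Sigma(x)$.

> **Algorithm 1** (surrogate search at scale $\rho$). For $t=1,\dots,r$:
>
> 1. Query a fresh $q_t$-sample and, if $t\ge2$, a fresh $\pi^{u_{t-1}}$-sample.
> 2. If $t\ge2$, run Test$(u_{t-1})$. If it accepts, stop and return $u_{t-1}$. Otherwise record its measure as $\omega_{t-1}$.
> 3. Let $u_t$ be the output of Fit on the $q_t$-sample.
>
> If no test accepts, return $u_r$.

We use two schedules for $q_t$.

**Long schedule.** Set $q_1=0$ and $q_{t+1}=q_t+40\pi^{u_t}$.

**Short schedule.** This schedule samples by the average Lewis weights of a shrinking list of models. Let $n_t=k/K_t(m,Q)$ and $P_0=[k]$, and define

$$q_t=\frac1{\epsilon n_t}\sum_{j\in P_{t-1}}s^j,\qquad B^j_t=\{i:s^j_i/\epsilon>q_{t,i}\},$$

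$$P_t=\big\{j\in P_{t-1}:\ \pi^{u_t}(B^j_t)>1/40,\ \ \omega_{t-1}(B^j_{t-1})\ge1/2\big\}.$$

The second condition is omitted for $t=1$. The list $P_t$ can be computed at the end of round $t$.

### 3.4 Theoretical Guarantees

We begin with the lower bound.

**Theorem 3.4.** *The $k=K_r(m,h)$ matrices of Section 3.2 have $d=2$ and $T\le3m$, and satisfy the following.*

*(i) For every monotone $f$ and every $\epsilon$, there is a deterministic $(60^p,\epsilon)$-learner with $r+1$ rounds and $O(hr\log m)$ labels.*

*(ii) If $f$ is ReLU and $Cr\epsilon<8^{-p}/5$, every $(C,\epsilon)$-learner with $r$ rounds needs at least $4m/5$ labels.*

*(iii) The bound in (ii) holds for every monotone $f\not\equiv0$ with $\alpha(f)=0$, provided that $\epsilon\le\epsilon_0(f,p,C,r)$.*

For $h=1$ we have $k=m^r$, so one extra round lowers the cost from $\Omega(k^{1/r})$ to $O(\log k)$. For ReLU, the example extends to higher dimensions.

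**Corollary 3.5.** *Let $f$ be ReLU, let $d\ge d_0(p)$, and let $m'\ge2$ be a power of two. Suppose that $Cr\epsilon\le c_p$ for a suitable $c_p>0$. There is an instance with at most $d$ features and $T\le3m'd/2$ on which every $r$-round $(C,\epsilon)$-learner needs*

$$\Omega_p(m'D)=\Omega_p\big(Td^{\max\{p/2-1,0\}}\big)$$

*labels, while an $(r+1)$-round $(60^p,\epsilon)$-learner uses $O(Dr\log(m'D))$ labels.*

In the upper bounds, $c_0$ is an absolute constant and $\tilde O$ hides a factor $O_p(\log^2(2rQ/\epsilon))$.

**Theorem 3.6.** *Suppose that an instance has a $(C,\epsilon)$-learner with $Q$ labels and any number of rounds. Then it has $(c_0^pC,\epsilon)$-learners with*

*(i) $r=\lceil2^p/\epsilon\rceil+1$ rounds and $\tilde O(Q(d+\log k)/\epsilon^2)$ labels;*

*(ii) $r$ rounds and $\tilde O(m_r(k,Q)\cdot rD(d+\log k)/\epsilon)$ labels, for every $r\ge1$.*

**Theorem 3.7.** *Under the same hypothesis, if $\alpha=\alpha(f)>0$, there is a one-round $(c_0^pC/\alpha^{2p},\epsilon)$-learner with $O_p(Q(d\log(2dC/\alpha)+\log k))$ labels.*

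**Remark.** To see that (2) is tight, suppose that $m_r(k,Q)\ge4Q$; otherwise it is already $O(Q)$. Round $Q$ up to a power of two $h$, and round $m_r(k,Q)$ down to a power of two $m$. Theorem 3.4 then gives at most $k$ models, an iterative cost of $O(Qr\log m)$, and an $r$-round cost of $\Omega(m_r(k,Q))$.

All learners that we construct satisfy (1) for all $j$ simultaneously with probability at least $0.9$. The lower bounds assume (1) only for each $j$ separately. For ReLU, the hard labels are fitted exactly. Those lower bounds therefore also hold for the guarantee of [10], with ties among minimizers broken by least $\|A^j\theta\|$ as in [13].

### 3.5 Proof of Theorem 3.4

The nonzero rows of $A^j$ are $\ell$ copies of $(\frac12,\frac12)$ and equally many copies of $(1,0)$ and $(0,1)$, between $r\ell$ and $2r\ell$ of each. By symmetry and uniqueness, the copies of $(1,0)$ and $(0,1)$ have a common Lewis weight. It is at most $1/(r\ell)$, since the weights sum to $2$. Moreover, $w_i^{1/p}$ is a norm of the $i$-th row, so the midpoint has no larger weight.

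The number of rows that are nonzero in some model is at most

$$2r\ell+2\ell+2(r-1)m\ell+m\ell\le3rm\ell.$$

Hence $T\le3m$. In the other direction, $m$ is at most a constant multiple of $rT$: applying (5) to $A^j(1,1)^\top$ shows that each nonzero row has weight $\Omega_p(1/(r\ell))$, and all $m\ell$ rows of layer $r$ are nonzero in some model. For $r\ge2$, the same count over layers $1,\dots,r-1$ gives $T=\Omega_p(m)$, since codewords have weight at least $\ell/4$. Thus $T=\Theta_p(m)$.

**Part (i).** In round $1$, the learner reads the anchor and finds the vector $\hat G\in\mathbb R^2$ whose $r\ell$-fold repetition is closest to the labels there. In round $t+1$, for $0\le t\le r$, it reads the $h$ blocks of one group in layer $t$. It starts with the group of $0^\mu$.

For $t<r$, it chooses the next group as follows. A *pattern* is a block of the current group together with a codeword $c$. Its *template* equals $c_i\hat G$ on cell $i$ of that block and zero on the rest of the group. The learner selects the pattern whose template is closest to the labels, and follows its codeword.

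Let $Z$ be the set of rows read, so $|Z|=O(hr\ell)$. For each $j$, the learner outputs a minimizer $\tilde\theta$ of

$$\|(f(A^j\theta)-y)_Z\|^p+\epsilon\|A^j\theta\|^p.$$

Fix $j$ and $y$, and let $\theta$ attain $\phi=\phi_j(y)$. Put $v=f(A^j\theta)$, $\tilde v=f(A^j\tilde\theta)$, $G=f(\theta)$ and $\tilde G=f(\tilde\theta)$. Optimality of $\tilde\theta$ gives $\|(\tilde v-v)_Z\|\le2\phi$. Restricting to the anchor, and using the optimality of $\hat G$, we obtain

$$(r\ell)^{1/p}\|\tilde G-G\|\le2\phi,\qquad (r\ell)^{1/p}\|\hat G-G\|\le2\phi. \tag{8}$$

Thus $\tilde v-v$ has norm at most $2\phi$ on the anchor. The same holds on layers $0,\dots,r-1$ together, because they contain at most $r\ell$ nonzero cells.

It remains to bound $\tilde v-v$ on layer $r$. If the learner reads its active block, the norm there is at most $2\phi$. Otherwise, in some layer $t<r$ it read the group of $a_t(j)$ but selected a pattern different from that of model $j$.

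By (8), the template of model $j$'s pattern is within $3\phi$ of the labels on this group. Hence so is the selected template. Distinct patterns differ in at least $\ell/4$ cells, so $(\ell/4)^{1/p}\|\hat G\|\le6\phi$. Using (8) again,

$$\ell^{1/p}\|G\|\le26\phi,\qquad \ell^{1/p}\|\tilde G\|\le28\phi.$$

By (6), $\tilde v-v$ has norm at most $54\phi$ on layer $r$. Altogether, $\|\tilde v-y\|\le(1+2+2+54)\phi\le60\phi$.

**Parts (ii) and (iii).** Both follow from the next lemma.

**Lemma 3.8.** *Let $b,b_0,b_1\in[-R,R]$, and put*

$$\Delta_0=|f(b_0)-f(b_1)|,\qquad \Delta_1=\Big|f\Big(\frac{b+b_0}2\Big)-f\Big(\frac{b+b_1}2\Big)\Big|.$$

*If $\Delta_1^p>2^pCr(2\Delta_0^p+5\epsilon R^p)$, then every $r$-round $(C,\epsilon)$-learner needs at least $4m/5$ labels.*

*Proof.* For $\xi\in\{0,1\}$, let $y^{j,\xi}$ equal $f(A^j(b,b_\xi)^\top)$ on layer $r$ and $f(A^j(b,b_0)^\top)$ elsewhere. The parameter $(b,b_\xi)$ shows that

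$$\phi_j(y^{j,\xi})^p\le r\ell(2\Delta_0^p+5\epsilon R^p).$$

Also $\|y^{j,0}-y^{j,1}\|^p=\ell\Delta_1^p$. So no output for model $j$ satisfies (1) for both values of $\xi$.

Consider a learner with $M$ labels, which we may assume never repeats a query. Draw $j$ and $\xi$ uniformly and independently. In a *censored run*, the queries of round $t$ to layers $t,\dots,r$ are answered by zero, and all other queries are answered correctly. This run does not depend on $\xi$. Its answers agree with some label vector, so it makes at most $M$ queries.

The queries of round $t$ in the censored run depend only on the coins and on layers $0,\dots,t-2$ of $A^j$. By (7), each such query to a layer $s\ge t$ lies in the active block with conditional probability $1/m$. Therefore, with probability at least $1-M/m$, no censored query lies in an active block.

On that event, the censored run is the true run for both values of $\xi$. The learner thus fails on model $j$ with probability at least $(1-M/m)/2$. This is at most $0.1$, so $M\ge4m/5$. ∎

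For (ii), take $(b,b_0,b_1)=(1,0,-\frac12)$. Then $R=1$, $\Delta_0=0$ and $\Delta_1=\frac14$.

For (iii), assume without loss of generality that $f$ is nondecreasing. It increases by some $c>0$ on some unit interval. For $0<\delta\le1$, cover that interval by at most $2/\delta$ intervals of length $\delta$. On one of them, $f$ increases by at least $c\delta/2$.

Since $\alpha(f)=0$, for each $\gamma>0$ there are $b_0<b_1$ with $\Delta_0\le\gamma(b_1-b_0)$. By bisection we may assume $b_1-b_0\le1$. The previous paragraph, with $\delta=(b_1-b_0)/2$, gives $b$ such that $\Delta_1\ge c(b_1-b_0)/4$. Thus $\Delta_0/\Delta_1\le4\gamma/c$. Taking $\gamma$ small and then $\epsilon$ small satisfies the hypothesis of Lemma 3.8. This proves Theorem 3.4. ∎

*Proof of Corollary 3.5.* We first find an abelian $2$-group $H$ with $\Omega_p(D)\le|H|\le D$, and a translation-invariant space $V\subseteq\mathbb R^H$ of dimension at most $d/2$. The space must contain the constants and a function $z$ such that, for some $\delta\ge0$,

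$$z(0)=1,\qquad -\delta\le z(a)\le0\ \ (a\ne0),\qquad |H|\delta^p\le(2p)^p.$$

For $p\le2$, let $|H|$ be the largest power of two at most $d/2$, and take $V=\mathbb R^H$ and $\delta=0$.

For $p>2$, let $F$ be the largest field of characteristic two with $|F|^2\le d/2$. For large $d$ we have $|F|\ge2p$. Let $H$ be an additive group of polynomials over $F$ of degree less than $p$, with $|F|^p/2<|H|\le|F|^p$. Let $V$ be spanned by the functions $a\mapsto\mathbf 1\{a(s)=b\}$ for $s,b\in F$. The requirements hold with

$$z(a)=\frac{|\{s\in F:a(s)=0\}|-p}{|F|-p},\qquad \delta=\frac{2p}{|F|}.$$

Now use Section 3.2 with $h=1$ and $m=m'|H|$, with two changes.

- A layer has $m'$ blocks, and an address specifies a block together with a shift in $H$.
- The parameter is $(\theta_1,\theta_2)\in V^2$. Each row $(c_1,c_2)$ becomes $|H|$ rows listing the values of $c_1\theta_1+c_2\theta_2$, translated by the active shift of its layer. The anchor is not translated.

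Apart from zero rows and row order, each new matrix is the Kronecker product of the old one with a basis matrix of $V$. By their defining equation, Lewis weights multiply under this product. By translation invariance, those of $V$ all equal $\dim V/|H|$. The earlier count gives $T\le3m'\dim V\le3m'd/2$.

The learner of part (i) undoes the shift of each decoded address. Its analysis is unchanged, with $G,\hat G,\tilde G\in\mathbb R^{2|H|}$. It reads $O(|H|r\ell)$ labels.

For the lower bound, use the exact predictions of the parameters $(z,0)$ and $(z,-z-\delta)$ as labels. They agree outside layer $r$, lie at distance $\ell^{1/p}/2$, and have $\phi_j^p=O_p(\epsilon r\ell)$. For small $Cr\epsilon$, no output is correct for both. Since $f(z)$ is the indicator of $0$, a row in a layer can have a nonzero label for only one value of that layer's address. The censoring argument of Lemma 3.8 therefore gives $M\ge4m'|H|/5$. ∎

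### 3.6 Proof of Theorem 3.6

We first deduce the theorem from the following lemma, and then prove the lemma.

**Lemma 3.9.** *Run Algorithm 1 at rate $\beta$, either with the long schedule and $r=\lceil2^p/\epsilon\rceil+1$, or with the short schedule and $K_r(m,Q)\ge k$. At every scale, $\Sigma(q_t)\le40rQ$ in the first case and $\Sigma(q_t)\le40mD/\epsilon$ in the second. At a valid scale $\rho$, the output is a $420\rho$-surrogate except with probability $6rk(3/\eta)^de^{-\beta/100}$.*

**Finding the scales.** In round $1$, also query an independent $\pi^0$-sample at rate $25$. Let $Y^p$ be the largest value of $|y_i|^p/\pi^0_i$ on this sample, with $Y=0$ if it is empty. Since $\mathbb EY^p\le25\|y\|^p$, we have $Y\le2500\|y\|$ with probability at least $0.99$.

Let $B=\{i:|y_i|^p>Y^p\pi^0_i\}$. We claim that $\pi^0(B)\le1/5$ with probability at least $1-e^{-5}$. This is immediate if $\Sigma(\pi^0)\le1/5$. Otherwise, order the support of $\pi^0$ by decreasing $|y_i|^p/\pi_i^0$, and take the shortest prefix of mass greater than $1/5$. The sample misses this prefix with probability at most $e^{-5}$. If it hits the prefix, the part of $B$ in the support lies in a shorter prefix, which proves the claim.

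Since $\|y_{B^c}\|^p\le QY^p$, zero is then a $QY$-surrogate. If $Y=0$, Lemma 3.3 finishes the proof. Otherwise set

$$\rho_i=2^{-i}QY\quad(0\le i\le I),\qquad I=\lceil\log_2(5000Q/\eta)\rceil.$$

By (3), $\rho_I\le\eta\|y\|/2\le\phi_j(y)$ for every $j$.

Use zero at scale $\rho_0$, and run Algorithm 1 in parallel at the other scales. Since $q_1$ does not depend on the scale, all runs can share the $q_1$-sample of round $1$. No extra round is needed.

Take $\beta=O(d\log(3/\epsilon)+\log(krI))$ large enough that all runs at valid scales succeed with probability at least $0.99$. Apply Lemma 3.3 to every output, with total failure probability $0.01$.

**Choosing a scale for each model.** Fix $j$, and write $\phi=\phi_j(y)$ and $\kappa=6\cdot421\,C^{1/p}$. The resulting predictions $v_0,\dots,v_I$ satisfy

$$\|v_i-y\|\le\kappa\max\{\phi,\rho_i\}\qquad\text{if }i=0\text{ or }\rho_i\ge\phi. \tag{9}$$

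Choose the largest $\hat\imath$ such that $\|v_{\hat\imath}-v_i\|\le2\kappa\rho_i$ for all $i\le\hat\imath$.

Let $i^*$ be the largest index with $\rho_{i^*}\ge\phi$, or $0$ if there is none. Since $\rho_I\le\phi$, we have $\rho_{i^*}\le2\phi$. By (9), $i^*$ meets the selection condition, so $\hat\imath\ge i^*$. Therefore

$$\|v_{\hat\imath}-y\|\le2\kappa\rho_{i^*}+2\kappa\phi\le6\kappa\phi.$$

**Counting labels.** The expected number of labels is $O(\beta Ir^2Q)$ for the long schedule. For the short schedule, with $m=m_r(k,Q)$, it is $O(\beta IrmD/\epsilon)$. Abort before exceeding $100$ times the relevant bound. The total failure probability is at most $0.04+e^{-5}<0.1$, and the theorem follows. ∎

*Proof of Lemma 3.9.* We begin with the bounds on $\Sigma(q_t)$. The one for the long schedule is immediate.

For the short schedule, the definition of $q_t$ implies that each row belongs to fewer than $n_t$ of the sets $B^j_t$ with $j\in P_{t-1}$. Summing the two conditions defining $P_t$ over $j$ gives

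$$|P_t|\le\min\{40Qn_t,\;2n_{t-1}\}.$$

For $t=1$, the second bound holds because $n_0=k$. By (4), for $t\ge2$,

$$\frac{|P_{t-1}|}{n_t}\le40K_t\min\Big\{\frac Q{K_{t-1}},\frac1{K_{t-2}}\Big\}=40m.$$

Also $|P_0|/n_1=m$. With (5), this gives $\Sigma(q_t)\le40mD/\epsilon$.

Now let $\rho$ be valid. Choose $j^*$ and $x^*\in V_{j^*}$ with $\|f(x^*)-y\|\le\rho$ and $\|x^*\|\le\rho/\eta$. We apply Lemma 3.1 with $\tau=0.01$ to $|\mathcal N|$ vectors in each call of Fit and to two vectors in each call of Test. Each vector is determined before its sample is drawn. A union bound gives the stated failure probability, and we assume that all these estimates hold.

*Analysis of Fit.* Some point of $\mathcal N$ is within $2\rho$ of $y$. Comparing $\hat v$ with this point yields

$$\Sigma(\min\{|\hat v-y|^p/\rho^p,q_t\})\le4\cdot2^p+0.04\le10^p.$$

Clipping gives $|[\hat v]_{q_t}-[y]_{q_t}|\le\min\{|\hat v-y|,2\rho q_t^{1/p}\}$. Hence

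$$\|u_t-[y]_{q_t}\|\le20\rho. \tag{10}$$

*Analysis of Test.* If Test$(u)$ accepts, then $\Sigma(x)\le0.2$. The rows with $|y_i-u_i|^p>100(21\rho)^p\pi^u_i$ then have $\pi^u$-mass at most $1/5$. The other rows contribute at most $20(21\rho)^p$ to $\|y-u\|^p$. So an accepted vector is a $420\rho$-surrogate.

Suppose that the test rejects, and let $B$ be a set fixed before its sample with $\|(y-u)_{B^c}\|\le21\rho$. Then $\Sigma(x_{B^c})\le0.01$. Lemma 3.1, applied to $x$ and $x_{B^c}$, gives $\Sigma(x)>0.04$ and $\hat\Sigma(x_{B^c})\le0.03$. Consequently

$$\pi^u(B)>1/40,\qquad \omega(B)\ge1/2. \tag{11}$$

It remains to consider runs in which all $r-1$ tests reject.

*Long schedule.* Put

$$\Psi_t=\Sigma(\min\{|y|^p/\rho^p,q_t\}),\qquad B_t=\{i:|y_i|^p>\rho^pq_{t+1,i}\}.$$

Using $a^p-b^p\ge(a-b)^p$ for $a\ge b\ge0$, we get

$$\Psi_{t+1}-\Psi_t\ge40\pi^{u_t}(B_t)+\|(y-[y]_{q_t})_{B_t^c}\|^p/\rho^p.$$

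If this increment were at most $1$, we would have $\pi^{u_t}(B_t)\le1/40$ and, by (10), $\|(y-u_t)_{B_t^c}\|\le21\rho$. That contradicts (11). Thus $\Psi_r>r-1\ge2^p/\epsilon$. But (3) gives $\Psi_r\le\|y\|^p/\rho^p\le2^p/\epsilon$. So some test must accept.

*Short schedule.* Put $B_t=B^{j^*}_t$. For $i\notin B_t$, (5) gives

$$|f(x^*_i)|^p\le\rho^ps^{j^*}_i/\epsilon\le\rho^pq_{t,i}.$$

Thus $f(x_i^*)$ lies in the clipping interval, and clipping moves $y_i$ by at most $|y_i-f(x^*_i)|$. With (10), this gives $\|(y-u_t)_{B_t^c}\|\le21\rho$ for every $t$.

By (11) and induction, $j^*\in P_t$ for all $t\le r-1$. Since $n_r\le1$, we then have $q_r\ge s^{j^*}/\epsilon$, so $B_r=\emptyset$. Hence $u_r$ is a $21\rho$-surrogate. ∎

### 3.7 Proof of Theorem 3.7

Put $\gamma=\alpha/(4C^{1/p})$ and $\pi=\pi^0$. If $\eta\ge2\gamma$, the zero prediction has error at most $\phi_j(y)/\gamma$ by (3), and no query is needed. Assume that $\eta<2\gamma$.

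We first show that every unit vector $x\in V_j$ satisfies

$$\Sigma(\min\{|x/\gamma|^p,\pi\})\ge1/5. \tag{12}$$

Let $B=\{i:|x_i/\gamma|^p>\pi_i\}$. If $\pi(B)>1/5$, we are done. Otherwise let $z=f(x)_B$. With probability at least $0.6$ over its coins, $\mathcal A$ predicts zero for model $j$ on input zero, avoids $B$ in that run, and satisfies (1) on input $z$. The two runs then coincide, so

$$\|z\|\le C^{1/p}\phi_j(z)\le C^{1/p}(\|x_{B^c}\|+\eta).$$

It follows that

$$\alpha\le\|f(x)\|\le\|z\|+\|x_{B^c}\|\le2C^{1/p}\|x_{B^c}\|+\alpha/2.$$

Thus $\|x_{B^c}\|\ge\gamma$, which proves (12).

Query one $\pi$-sample and define $N(z)=\hat\Sigma(\min\{|z|^p,\pi\})^{1/p}$. This function is continuous, subadditive and nondecreasing in each $|z_i|$. By Lemma 3.1 with $\tau=400^{-p}$, each of the following holds except with probability $2e^{-\beta\tau}$:

- $N(z)\le0.0075$, for a fixed $z$ with $\|z\|\le1/400$;
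- $N(x/\gamma)\ge0.09$, for a fixed unit vector $x\in V_j$.

For each $j$, let $x^j\in V_j$ attain $\phi_j(y)$. Apply the first bound to $g^j=(s^j/D)^{1/p}/400$ and, if $\phi_j(y)>0$, to $(f(x^j)-y)/(400\phi_j(y))$. Apply the second to a net of the unit sphere of $V_j$ with mesh $\gamma/(400D^{1/p})$. With $\beta=O_p(d\log(2dC/\alpha)+\log k)$, all these bounds hold with probability at least $0.99$.

By (5), a unit vector in $V_j$ differs from its net point by at most $\gamma g^j$ coordinatewise. Subadditivity and monotonicity therefore give

$$N(x)>0.08\qquad\text{whenever }x\in V_j\text{ and }\|x\|\ge1/\gamma. \tag{13}$$

For $\rho>0$, the sampled labels determine the closed set

$$F_\rho=\Big\{x\in V_j:\ N\Big(\frac{f(x)-y}{400\rho}\Big)\le0.0075\Big\}.$$

These sets increase with $\rho$ and contain $x^j$ whenever $\rho\ge\phi_j(y)$. For $x,x'\in F_\rho$, the bi-Lipschitz bound gives $N(\alpha(x-x')/(400\rho))\le0.015$. By (13), $F_\rho$ has diameter at most $400\rho/(\alpha\gamma)$.

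The nonempty sets $F_\rho$ are thus nested and compact. Output a parameter whose image $\tilde x\in V_j$ lies in all of them. Then $\|\tilde x-x^j\|\le400\phi_j(y)/(\alpha\gamma)$, so

$$\|f(\tilde x)-y\|\le\big(1+1600C^{1/p}/\alpha^2\big)\phi_j(y).$$

The sample has expected size at most $\beta Q$. Aborting above $100\beta Q$ adds at most $0.01$ to the failure probability. ∎

## 4 Conclusion

For multiple ReLU models, one-shot AL can require exponentially more labels than iterative AL. The gap persists until the number of rounds reaches order $1/\epsilon$, and before that point the dependence on $T$ and $d$ in [10] is optimal up to logarithms. A bi-Lipschitz activation reduces the gap to a factor of about $d+\log k$ in a single round. We leave open the optimal dependence of the simulation overhead on $d$ and $\epsilon$, and whether the simulation can be made computationally efficient.

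## References

[1] C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. CCC 2017. arXiv:1702.05678.

[2] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[4] A. Gajjar, C. Hegde and C. Musco. Active learning for single neuron models with Lipschitz non-linearities. AISTATS 2023.

[5] A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li and C. Musco. Agnostic active learning of single index models with linear sample complexity. COLT 2024. arXiv:2405.09312.

[6] R. Ghuge, A. Gupta and V. Nagarajan. The power of adaptivity for stochastic submodular cover. ICML 2021. arXiv:2106.16115.

[7] S. Hanneke. Teaching dimension and the complexity of active learning. COLT 2007.

[8] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT 1995.

[10] S.-J. Huang, Y. Li, Y. Sun and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. ICLR 2024. arXiv:2405.14121.

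[11] C. W. In, Y. Li, W. M. Tai and X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.

[12] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications 35, 1990.

[13] Y. Li and W. M. Tai. Near-optimal active regression of single-index models. ICLR 2025. arXiv:2502.18213.

[14] S. Mendelson. Learning without concentration. Journal of the ACM 62(3), 2015.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing 22(1), 1993.

[16] Y.-P. Tang and S.-J. Huang. Active learning for multiple target models. NeurIPS 2022.

[17] E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS 2023.
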